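# Asymptotically optimal improvement over the best affine equivariant estimator of Gaussian entropy, uniformly over bounded means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the entropy of a $p$-variate normal distribution from a Wishart matrix $S$ with $n$ degrees of freedom and a normal matrix $X$ with $m$ unknown mean vectors. The loss is smooth and strictly convex, with positive curvature at zero and an exponentially bounded third derivative. Squared error and linex losses are included. Among estimators that are nowhere worse than the best affine equivariant estimator, we find the largest relative risk reduction that can be guaranteed whenever all means have Mahalanobis length at most $M$. Here $p$ and $M$ are fixed and $n,m\to\infty$. Put $r=\ln m/\ln\ln m$. If $r^2/n\to0$, the answer is asymptotic to $8\pi^2r^2/(pM^4n)$. If $r^2/n$ has a positive or infinite limit, it converges to a positive constant defined by a one-dimensional normal problem. In contrast, estimators based on $(XX',S)$, including the usual Stein-type and Brewster–Zidek-type estimators, can guarantee only $O(1/n)$.

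## 1. Introduction

The differential entropy of $N_p(\mu,\Sigma)$ is $\frac p2\ln(2\pi e)+\frac12\ln|\Sigma|$, so the parameter to be estimated is $\theta=\ln|\Sigma|$. When the mean is unknown, the best affine equivariant estimator (BAEE) of such a parameter can usually be improved.

Stein (1964) discovered this for a normal variance, and Brewster and Zidek (1974) gave a smooth improvement. Shorrock and Zidek (1976) and Kubokawa and Srivastava (2003) treated $|\Sigma|$ in the presence of a mean matrix. For entropy under squared error, Misra, Singh and Demchuk (2005) obtained both kinds of improvement, and Cai, Liang and Zhou (2015) studied the minimax risk in growing dimension. Mondal and Patra (2026) consider a general convex loss. They propose Stein-type estimators, including one for a mean matrix, and a Brewster–Zidek-type estimator for linex loss. Rukhin (1987, 1992) studied the size of such improvements for a variance and linked the problem to estimation of a positive normal mean.

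These improved estimators are designed for means near zero. We ask how much can be gained when the means are merely bounded, if the risk may not increase at any parameter value. Risk constraints of this kind go back to Hodges and Lehmann (1952).

We use the mean matrix model of Mondal and Patra (2026, Section 4). The columns of $X=(X_1,\dots,X_m)$ and the matrix $S$ are independent, with
$$X_j\sim N_p(\mu_j,\Sigma),\qquad S\sim W_p(n,\Sigma).$$
The matrix $\mu=(\mu_1,\dots,\mu_m)$ and $\Sigma>0$ are unrestricted. The loss $L(\delta-\theta)$ satisfies the following conditions, which are somewhat stronger than theirs.

- **(A1)** $L$ is strictly convex and three times continuously differentiable, with $L(0)=L'(0)=0$ and $L''(0)>0$.
- **(A2)** $|L'''(z)|\le C_Le^{C_L|z|}$ for some constant $C_L$.

Let $R_0$ be the constant risk of the BAEE. The *gain* of an estimator $\delta$ at $(\mu,\Sigma)$ is $1-EL(\delta-\theta)/R_0$. For $M>0$ define
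$$\Theta_M=\{(\mu,\Sigma):\mu_j'\Sigma^{-1}\mu_j\le M^2\text{ for all }j\},\qquad
G_{n,m}=\sup_\delta\ \inf_{\Theta_M}\Big\{1-\frac{EL(\delta-\theta)}{R_0}\Big\}.$$
The supremum is over estimators whose gain is nonnegative at **every** $(\mu,\Sigma)$, including those outside $\Theta_M$.

The answer involves the problem of estimating $d\ge0$ from $Y\sim N(d,1)$ under squared error. Let $\xi$ denote a standard normal variable. The estimator $Y+h(Y)$ has risk $1-g_h(d)$, where
$$g_h(d)=E\{2\xi h(d-\xi)-h(d-\xi)^2\}.$$
Put
$$\gamma(\ell)=\sup\Big\{\inf_{0\le d\le\ell}g_h(d):\ g_h\ge0\text{ on }[0,\infty)\Big\}.$$
The estimator $\max(Y,0)$ shows that $\gamma(0)\ge1/2$, and Lemma 4.3 shows that $\gamma(\ell)>0$ for all $\ell$. Finally, let
$$r=\frac{\ln m}{\ln\ln m},\qquad \tau_m=\frac{M^2}{2r},\qquad \ell_{n,m}=\tau_m\sqrt{np/2}.$$
We prove that, for fixed $p$, $M$ and $L$, as $n,m\to\infty$,
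$$G_{n,m}\to\gamma(\ell)\quad\text{if }\ell_{n,m}\to\ell<\infty,\tag{1.1}$$
$$G_{n,m}\sim\frac{\pi^2}{\ell_{n,m}^2}=\frac{8\pi^2}{pM^4n}\Big(\frac{\ln m}{\ln\ln m}\Big)^2\quad\text{if }\ell_{n,m}\to\infty.\tag{1.2}$$
For estimators depending only on $(XX',S)$, the corresponding quantity is $O(1/n)$, uniformly in $m$. This class contains all the estimators of Mondal and Patra, and it falls short of the optimum by an unbounded factor.

The additional gain comes from the shape of the empirical distribution of the columns, which limits how large its Gaussian component can be. The closest work in this direction is Kotekal (2024). He showed that $r^{-2}$ is the minimax squared error rate for a univariate variance when the means are known to be bounded and $S$ is absent. His problem has no domination constraint.

Several of our tools are borrowed. The confidence bound follows the neighbourhood method of Donoho (1988). The moment and quadrature arguments follow Lindsay (1989) and Wu and Yang (2020). The trigonometric correction and prior adapt the second-order minimax method of Levit (1980) and Bickel (1981).

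Section 2 collects properties of the BAEE. Section 3 constructs an upper confidence bound for $\theta$, and Section 4 turns it into a dominating estimator. Section 5 proves the matching bounds, and Section 6 concludes. Positive constants $c,C$ may change from line to line and never depend on $n,m,\mu,\Sigma$.

## 2. Best affine equivariant estimator

The BAEE is $\delta_0=\ln|S|+c_0$, where $c_0$ is chosen so that $Z=\delta_0-\theta$ satisfies $EL'(Z)=0$. The law of $Z$ is free of the parameters. Multiplying $L$ by a positive constant does not change gains, so we assume $L''(0)=2$. Then (A2) gives
$$|L''(z)-2|\le C|z|e^{C|z|},\quad |L'(z)-2z|\le Cz^2e^{C|z|},\quad |L(z)-z^2|\le C|z|^3e^{C|z|}.\tag{2.1}$$
Write
$$\sigma=\sqrt{2p/n},\qquad \Lambda=\{\operatorname{tr}(\Sigma^{-1}S)-np\}/n,$$
so that $\ell_{n,m}=p\tau_m/\sigma$.

**Lemma 2.1.** As $n\to\infty$:

1. $Z/\sigma$ converges in law to $N(0,1)$, and $Ee^{a|Z|/\sigma}=O(1)$ for every fixed $a$.
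2. $R_0\sim\sigma^2$ and $\|L'(Z)-2\Lambda\|_2=O(1/n)$.

**Proof.** Take $\Sigma=I$. By Bartlett's decomposition, $|S|$ is a product of independent $\chi^2_{n-i+1}$ variables, $1\le i\le p$, and $\operatorname{tr}S$ is their sum plus an independent term. Let $Z_1=\ln|S|-E\ln|S|$.

The digamma function satisfies $\psi'(x)=1/x+O(x^{-2})$. Taylor expansion of $\ln\Gamma$ therefore gives $Ee^{aZ_1/\sigma}\to e^{a^2/2}$ for each real $a$. Also $\operatorname{Var}Z_1=\sigma^2+O(n^{-2})$. Since $\operatorname{Cov}(\ln\chi_k^2,\chi_k^2)=2$, we have $\operatorname{Cov}(Z_1,\Lambda)=\operatorname{Var}\Lambda=\sigma^2$. Hence $\|Z_1-\Lambda\|_2=O(1/n)$.

By (2.1), $EL'(Z_1+b)=2b+O(\sigma^2)$ uniformly for $|b|\le\sigma$. Thus $Z-Z_1$ is a constant of size $O(1/n)$. Both assertions now follow, using (2.1) again. ∎

**Example 2.1.** The losses $L_1(z)=z^2$ and $L_2(z)=e^{az}-az-1$, $a\ne0$, satisfy (A1) and (A2). With $a_i=(n-i+1)/2$, the respective values of $c_0$ are
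$$-p\ln2-\sum_{i=1}^p\psi(a_i)\qquad\text{and}\qquad-p\ln2-\frac1a\sum_{i=1}^p\ln\frac{\Gamma(a_i+a)}{\Gamma(a_i)}.$$

## 3. Upper confidence bound for $\ln|\Sigma|$

Put $\eta=m^{-1/2}\ln m$. We first show that bounded means cannot imitate a Gaussian component of variance appreciably larger than $\tau_m$.

**Lemma 3.1.** Fix $\varepsilon>0$ and let $t=(1+\varepsilon)\tau_m$. For all large $m$, all distributions $F$ on $[-M,M]$ and all distributions $H$ on $\mathbb R$, the Kolmogorov distance between $F*N(0,1)$ and $H*N(0,1+t)$ exceeds $2\eta$.

**Proof.** Suppose the distance is at most $2\eta$. All estimates below are uniform in $F$ and $H$. Choose $\beta<1$ with $\beta(1+\varepsilon)>1$, and let $k=\lfloor\beta r/2\rfloor$. Then
$$4kt\to\beta(1+\varepsilon)M^2>M^2.\tag{3.1}$$

*Step 1: the moments nearly agree.* By symmetry of the normal law,
$$H(|y|>x)\le2P(|\xi|>x-M)+8\eta,\qquad x>M.$$
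So $H[-M-1,M+1]\ge1/4$, and $H(|y|>B)\le9\eta$ for $B=M+\sqrt{2\ln m}$. Replace $H$ by its conditional distribution on $[-B,B]$. The first bound persists. The distribution functions of the two mixtures now differ by at most $11\eta$ everywhere. For $|x|\ge4B$ they differ by at most
$$e^{-(|x|-B)^2/4}\le m^{-1}e^{-x^2/32}.$$

Let $W\sim F$ and $Y\sim H*N(0,t)$. The Hermite polynomials $\mathrm{He}_j(x)=E(x+\mathrm i\xi)^j$ satisfy
$$E\,\mathrm{He}_j(y+\xi)=y^j,\qquad |\mathrm{He}_j'(x)|\le j(|x|+\sqrt j)^{j-1}.$$
Integrate $\mathrm{He}_j$ by parts against the difference of the two mixtures, and split the integral at $|x|=4B$. Since $\sqrt{2k}\le B$, we get
$$\max_{j\le2k}|EW^j-EY^j|\le\eta(CB)^{2k}=m^{-(1-\beta)/2+o(1)}.\tag{3.2}$$

*Step 2: a separating polynomial.* For a polynomial $q$ of degree at most $j$, Hermite expansion gives
$$tEq'(y+\sqrt t\,\xi)^2\le jEq(y+\sqrt t\,\xi)^2.$$
Averaging over $y\sim H$ yields $tEq'(Y)^2\le jEq(Y)^2$.

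Let $e_j$ be the orthonormal polynomials of $Y$, with recurrence
$$ye_j=b_{j+1}e_{j+1}+a_je_j+b_je_{j-1},\qquad b_j>0.$$
Comparing leading coefficients shows that the coefficient of $e_{j-1}$ in $e_j'$ is $j/b_j$. Therefore $j^2/b_j^2\le j/t$, that is, $b_j\ge\sqrt{jt}$.

With $s=\lfloor\sqrt k\rfloor$, define
$$q_\pm=s^{-1/2}\sum_{j=k-s}^{k-1}(\pm1)^je_j,\qquad Q(y)=(M-y)q_+(y)^2+(M+y)q_-(y)^2.$$
The polynomial $Q$ has degree below $2k$ and is nonnegative on $[-M,M]$, so $EQ(W)\ge0$. On the other hand, the recurrence and (3.1) give
$$EQ(Y)=2M-\frac4s\sum_{j=k-s+1}^{k-1}b_j\le2M-(4-o(1))\sqrt{kt}\le-c.\tag{3.3}$$

*Step 3: the size of its coefficients.* Let $q$ be $q_+$ or $q_-$. Since $Eq(Y)^2=1$, some $y_0\in[-M-1,M+1]$ has $Eq(y_0+\sqrt t\,\xi)^2\le4$. Hence
$$q(y)=\sum_{j<k}\frac{c_j}{\sqrt{j!}}\,\mathrm{He}_j\Big(\frac{y-y_0}{\sqrt t}\Big),\qquad|c_j|\le2.$$
As a polynomial in $y$, the $j$th Hermite factor has absolute coefficients summing to at most
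$$E\{(M+2)/\sqrt t+|\xi|\}^j\le(Ck)^{j/2}.$$
Because $(Ck)^j/j!\le e^{Ck}$, the absolute coefficients of $Q$ sum to at most $e^{O(k)}=m^{o(1)}$. Now (3.2) gives $EQ(W)-EQ(Y)\to0$, which contradicts (3.3). ∎

Let $\hat P$ be the empirical distribution of $X_1,\dots,X_m$. For two distributions on $\mathbb R^p$, let $\|P-P'\|$ be the supremum of the absolute differences between their probabilities of closed half-spaces. Define
$$U_0=\sup\{\ln|A|:\ A>0,\ \|\hat P-H*N_p(0,A)\|<\eta\text{ for some distribution }H\},$$
with $\sup\emptyset=-\infty$. This is measurable, because the strict inequality lets us restrict to rational $A$ and finitely supported $H$ with rational atoms and weights. Put
$$T=\ln|XX'/m|,\qquad U=\operatorname{median}\{T-\ln m,\ U_0,\ T+\ln m\}.$$
The statistic $U$ does not depend on $M$. Write $\Delta=U-\theta$ and $w(x)=(1+|x|)^{-2}$.

**Lemma 3.2.**

1. For all large $m$ and every $(\mu,\Sigma)$, $\ P(\Delta<0)\le m^{-1}Ew(\Delta)$.
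2. For every $\varepsilon>0$, $\ \inf_{\Theta_M}P\{0\le\Delta\le(1+\varepsilon)p\tau_m\}\to1$ as $m\to\infty$.

**Proof.** By equivariance take $\Sigma=I$, so that $\theta=0$. Let $\bar P=m^{-1}\sum_jN_p(\mu_j,I)$, and let $\mathcal E$ be the event $\|\hat P-\bar P\|<\eta$. Symmetrization and Sauer's lemma, which do not require identical distributions, give $E\|\hat P-\bar P\|\le C\sqrt{\ln m/m}$. The bounded differences inequality then gives $P(\mathcal E^c)\le e^{-(\ln m)^2/2}$ for large $m$.

On $\mathcal E$ we have $U_0\ge0$. Also, for each unit vector $u$,
$$\hat P(|u'x|\ge1/2)\ge P(|\xi|\ge1/2)-2\eta\ge1/2.$$
So all eigenvalues of $XX'/m$ are at least $1/8$, and $T+\ln m\ge0$ for large $m$. Thus $\Delta\ge0$ on $\mathcal E$.

(1) Let $\lambda$ be the largest eigenvalue of $\mu\mu'/m$. Rotate so that the first row of $\mu$ has squared length $m\lambda$. We have $|XX'|=\prod_{i\le p}D_i$, where $D_i$ is the squared distance of row $i$ of $X$ from the span of the earlier rows. Given those rows, $D_i$ is noncentral $\chi^2_{m-i+1}$, so its reciprocal has conditional mean at most $1/(m-i-1)$. The Poisson mixture representation also gives $ED_1^{-1}\le1/(m\lambda)$. Hence
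$$Ee^{-T}\le\frac C{1+\lambda},\qquad E|T|\le Ee^{-T}+pE\ln\{1+\operatorname{tr}(XX')/m\}\le C\ln(2+\lambda).\tag{3.4}$$

The event $\Delta<0$ implies both $\mathcal E^c$ and $T<\ln m$. The latter has probability at most $Cm/(1+\lambda)$. Taking the geometric mean of the two bounds,
$$P(\Delta<0)\le C\sqrt m\,e^{-(\ln m)^2/4}(1+\lambda)^{-1/2}.$$
Jensen's inequality gives $Ew(\Delta)\ge\{1+\ln m+C\ln(2+\lambda)\}^{-2}$. Comparing these bounds proves (1), uniformly in $\lambda$.

(2) On $\Theta_M$ we have $\lambda\le M^2$, so $P(T>\ln m)\to0$ uniformly by (3.4). On $\mathcal E\cap\{T\le\ln m\}$ we have $0\le\Delta\le U_0$. On this event, each pair $(A,H)$ in the definition of $U_0$ satisfies $\|\bar P-H*N_p(0,A)\|<2\eta$.

Suppose $A$ had an eigenvalue at least $1+(1+\varepsilon)\tau_m$. Projecting on a unit eigenvector, and absorbing any excess variance into the mixing distribution, would contradict Lemma 3.1. Therefore $U_0\le(1+\varepsilon)p\tau_m$. ∎

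## 4. Improvement over the BAEE

Let $\mathcal H$ consist of the functions $h$ on $\mathbb R$ that have a locally Lipschitz derivative and satisfy, almost everywhere,
$$|h^{(i)}(x)|\le C(1+|x|)^{-1-i},\qquad i=0,1,2.$$
For $h\in\mathcal H$ and $0<\rho\le1$, consider the estimator
$$\delta_{h,\rho}=\delta_0-\sigma\rho\,h\Big(\frac{\rho(U-\delta_0)}\sigma\Big).\tag{4.1}$$
Since $Z$ and $X$ are independent, its gain is $EJ(\rho\Delta/\sigma)$, where
$$J(x)=R_0^{-1}E\big[L(Z)-L\{Z-\sigma\rho h(x-\rho Z/\sigma)\}\big].$$
Write $\Phi_h=-2h'-h^2$. Gaussian integration by parts gives $g_h(d)=E\Phi_h(d-\xi)$.

**Lemma 4.1.** Fix $h\in\mathcal H$. As $n\to\infty$, uniformly in $x\in\mathbb R$ and $\rho\in(0,1]$,
$$\rho^{-2}J(x)=E\Phi_h(x-\rho\xi)+o(1)w(x).$$
Moreover, $|E\Phi_h(x-\rho\xi)-\Phi_h(x)|\le C\rho\,w(x)$.

**Proof.** Put $\zeta=Z/\sigma$. Taylor's theorem and $EL'(Z)=0$ give
$$\frac{R_0J(x)}{\sigma^2\rho^2}=E\Big[\frac{L'(Z)}\sigma\,\frac{h(x-\rho\zeta)-h(x)}\rho-\frac{L''(Z^*)}2h(x-\rho\zeta)^2\Big],$$
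where $|Z^*-Z|\le C\sigma$. We use the inequality $w(x-y)\le(1+|y|)^2w(x)$ throughout.

By (2.1) and Lemma 2.1, replacing $L'(Z)/\sigma$ by $2\zeta$ and $L''(Z^*)$ by $2$ costs $O(\sigma)w(x)$. What remains is $Ef(\zeta)$, where
$$f(z)=2z\,\frac{h(x-\rho z)-h(x)}\rho-h(x-\rho z)^2,\qquad|f(z)|+|f'(z)|\le C(1+|z|)^4w(x).$$
By Lemma 2.1, $\zeta$ can be coupled with $\xi$ so that it converges to $\xi$ in every $L^q$ with $q<\infty$. Thus $Ef(\zeta)=Ef(\xi)+o(1)w(x)$. Integration by parts gives $Ef(\xi)=E\Phi_h(x-\rho\xi)$. Since $R_0\sim\sigma^2$, the first assertion follows. The second follows from $|\Phi_h'|\le Cw$. ∎

The next two lemmas supply the corrections. Each keeps a gain of at least order $w$ on the whole positive half-line. By Lemma 3.2(1), this will pay for the event that the confidence bound fails.

**Lemma 4.2.** For $0<\omega<\pi/2$ there is $h_\omega\in\mathcal H$ with $\Phi_{h_\omega}=4\omega^2$ on $[0,1]$ and $\Phi_{h_\omega}\ge cw$ on $[0,\infty)$.

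**Proof.** On $[0,1]$ set
$$h_\omega(x)=2\omega\cot(\omega x+\pi/4-\omega/2).$$
Then $\Phi_{h_\omega}=4\omega^2$ there, and $b=h_\omega(1)>0$. For $x\ge1$ set
$$h_\omega(x)=\{b^{-1}+\alpha(x-1)\}^{-1},\qquad\alpha=\tfrac12+2\omega^2/b^2.$$
The first derivatives agree at $1$, and $\Phi_{h_\omega}=(2\alpha-1)h_\omega^2$ for $x\ge1$. Extend $h_\omega$ smoothly to the left so that it vanishes for $x\le-1$. ∎

**Lemma 4.3.** For $\ell\ge0$ and $0<\varepsilon<1$ there is $h\in\mathcal H$ with $g_h\ge\gamma(\ell)-3\varepsilon$ on $[0,\ell]$ and $g_h\ge cw$ on $[0,\infty)$. In particular, $\gamma(\ell)>0$.

**Proof.** Fix any $\omega$ and let $h_*(y)=\rho h_\omega(\rho y)$. For a sufficiently small fixed $\rho$, Lemmas 4.1 and 4.2 give a constant $c_*>0$ with
$$g_{h_*}(d)=\rho^2E\Phi_{h_\omega}(\rho d-\rho\xi)\ge c_*w(d),\qquad d\ge0.$$
Choose a measurable $f$ with $g_f\ge0$ on $[0,\infty)$ and $g_f\ge\gamma(\ell)-\varepsilon$ on $[0,\ell]$. We truncate $f$, smooth it, and mix it with $h_*$.

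The inequality $g_f(d)\ge0$ implies $Ef(d-\xi)^2\le4$. Applying this at $d+1$ and $d-1$ gives
$$E\{e^{-\xi}f(d-\xi)^2\}\le4\sqrt e\quad(d\ge0),\qquad E\{e^{\xi}f(d-\xi)^2\}\le4\sqrt e\quad(d\ge1).\tag{4.2}$$

For $\beta>0$, let $\chi(y)=1$ when $y\le\ell+1$, and otherwise let
$$\chi(y)=\max\{0,\ 1-\beta\ln(y/(\ell+1))\}.$$
Put $f_1=(1-\varepsilon)\chi^2f$. Fix $d\ge0$ and abbreviate
$$a=\chi(d),\quad b=\chi(d-\xi)-a,\quad f=f(d-\xi),\quad v=2\xi-(1-\varepsilon)f.$$
Since $|\chi'(y)|\le2\beta/(1+|y|)$, we have $b^2\le4\beta^2(1+|\xi|)^4w(d)$. Also $b=0$ when $d<1$ and $\xi>0$. Use $\chi^4\le\chi^2$, complete the square in $af$, and apply (4.2):
$$\begin{aligned}
g_{f_1}(d)-(1-\varepsilon)a^2g_f(d)&\ge(1-\varepsilon)E\{\varepsilon a^2f^2+2afbv+b^2fv\}\\
&\ge-C_\varepsilon E\{b^2(\xi^2+f^2)\}\ \ge\ -C'_\varepsilon\beta^2w(d).
\end{aligned}$$
Here $C'_\varepsilon$ does not depend on $\beta$ or $d$.

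The function $f_1$ vanishes on some $[R,\infty)$. On $(-\infty,R)$, the $N(d,1)$ density is at most $e^{Rd-d^2/2}$ times the $N(0,1)$ density. Approximating $f_1$ in $L^2(N(0,1))$, we can therefore choose $f_2\in C_c^\infty(-\infty,R)$ with $|g_{f_2}-g_{f_1}|\le\beta^2w$ on $[0,\infty)$.

Let $h=(1-\varepsilon)f_2+\varepsilon h_*\in\mathcal H$. Since $g_h$ is concave in $h$,
$$g_h\ge(1-\varepsilon)^2\chi^2g_f+\{\varepsilon c_*-(C'_\varepsilon+1)\beta^2\}w\qquad\text{on }[0,\infty).$$
As $0\le g_f\le1$, a sufficiently small $\beta$ gives the result. ∎

**Theorem 4.4.** Assume (A1) and (A2), fix $p$, $M$ and $0<\varepsilon<1$, and let $n,m\to\infty$.

- **(i)** If $\ell_{n,m}\to\ell<\infty$, take $\rho=1$ and $h$ from Lemma 4.3.
- **(ii)** If $\ell_{n,m}\to\infty$, take $\rho^{-1}=(1+\varepsilon)\ell_{n,m}$ and $h=h_\omega$ for a fixed $\omega\in(0,\pi/2)$.

In both cases, from some point of the sequence on, $\delta_{h,\rho}$ has strictly smaller risk than $\delta_0$ at every $(\mu,\Sigma)$. Uniformly on $\Theta_M$, its gain is at least $\gamma(\ell)-3\varepsilon-o(1)$ in case (i), and at least $(4\omega^2-o(1))\rho^2$ in case (ii).

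**Proof.** Lemmas 4.1–4.3 show that eventually $\rho^{-2}J\ge cw$ on $[0,\infty)$ and $|\rho^{-2}J|\le C$ on $\mathbb R$. In both cases $\sigma/\rho\ge c\tau_m$, so $w(\rho\Delta/\sigma)\ge c\tau_m^2w(\Delta)$. By Lemma 3.2(1), at every parameter value,
$$\rho^{-2}EJ(\rho\Delta/\sigma)\ge c\tau_m^2Ew(\Delta)-CP(\Delta<0)\ge(c\tau_m^2-C/m)Ew(\Delta).$$
This is positive for large $m$, which proves domination.

On $\Theta_M$ we use Lemma 3.2(2) and the bound $|\rho^{-2}J|\le C$. In case (i), for each $\varepsilon'>0$, the variable $\Delta/\sigma$ lies in $[0,\ell+\varepsilon']$ with probability tending uniformly to one. Also $J$ converges uniformly to the continuous function $g_h$. In case (ii), $\rho\Delta/\sigma$ lies in $[0,1]$ with probability tending uniformly to one, and $\rho^{-2}J\to4\omega^2$ uniformly there. The stated gains follow. ∎

**Remark 4.1.** With $h(y)=\max(-y,0)$ and $\rho=1$, formula (4.1) becomes the Stein-type rule $\min\{\delta_0,U\}$. We do not claim that this rule dominates $\delta_0$. When $\ell_{n,m}\to0$, the modification in Lemma 4.3 turns it into a dominating rule whose limiting gain on $\Theta_M$ is at least $1/2-2\varepsilon$.

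## 5. Lower bounds for the risk of improved estimators

We use two families of priors indexed by $t\ge0$. In both,
$$\Sigma=e^{-t}I,\qquad\theta=-pt,\qquad\mu_j=\sqrt{1-e^{-t}}\,V_j,$$
where the $V_j$ are independent copies of a random vector $V$.

When $V\sim N_p(0,I)$, denote the resulting law of $(X,S)$ by $Q_t$. Under $Q_t$, the columns of $X$ are standard normal for every $t$. The next lemma gives a bounded $V$ with almost the same effect.

**Lemma 5.1.** There is a random vector $V$, depending on $m$, with $\|V\|^2\le v_m$ and $v_m\sim2r$, that has the following property. The Fisher information $I(t)$ about $t$ in one column of $X$ satisfies, for every fixed $K$,
$$\sup_{0<t\le K\tau_m}mI(t)\to0.$$

**Proof.** Let
$$q=\lceil\{1+(\ln\ln m)^{-1/2}\}r/4\rceil,\qquad\nu=4q.$$
Then $\nu\sim r$, and Stirling's formula gives $mC^\nu/\nu!\to0$ for every fixed $C$.

Give $\|V\|^2$ the $q$-point Gauss quadrature distribution of $\chi_p^2$, and give $V$ an independent uniform direction. The quadrature is exact through degree $2q-1$, so $V$ has the same moments as $N_p(0,I)$ in all degrees below $\nu$.

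The quadrature nodes are the eigenvalues of the Jacobi matrix of $\chi_p^2$. This tridiagonal matrix has diagonal entries $4i+p$ for $0\le i<q$ and off-diagonal entries $2\sqrt{i(i+p/2-1)}$ for $1\le i<q$. Bounding its row sums gives $\|V\|^2\le v_m:=2\nu+2p$.

Put $s=1-e^{-t}$ and $b^2=s/(1-s)$, and let $\phi$ be the $N_p(0,(1-s)I)$ density. A column has density $f(x)=EF_x(V)$, where, in multi-index notation,
$$F_x(v)=\phi(x-\sqrt s\,v)=\phi(x)\sum_\alpha\frac{b^{|\alpha|}v^\alpha}{\alpha!}\,\mathrm{He}_\alpha\Big(\frac x{\sqrt{1-s}}\Big).$$
For $t\le K\tau_m$ we have $b^2v_m\le C$. Jensen's inequality and $EV=0$ then give $f\ge e^{-b^2v_m/2}\phi\ge c\phi$.

By the heat equation,
$$\partial_sf(x)=\frac1{2s}E(\mathcal LF_x)(V),\qquad\mathcal L=v\cdot\nabla-\nabla^2.$$
The polynomial $\mathcal Lv^\alpha$ has mean zero under $N_p(0,I)$. Its mean under the law of $V$ therefore vanishes for $|\alpha|<\nu$. For other $\alpha$, it is at most $2|\alpha|^2v_m^{|\alpha|/2}$ in absolute value.

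Hermite orthogonality, $ds/dt\le1$ and $\sum_{|\alpha|=j}1/\alpha!=p^j/j!$ now give
$$I(t)\le\frac C{s^2}\sum_{j\ge\nu}\frac{j^4(pb^2v_m)^j}{j!}\le Cv_m^2\sum_{j\ge\nu}\frac{j^4C^j}{j!}\le\frac{C^\nu}{\nu!}.$$
This proves the lemma. ∎

Denote by $P_t$ the law of $(X,S)$ for this bounded $V$. Its prior is supported in $\Theta_M$ whenever
$$0\le t\le t_m:=\ln(1+M^2/v_m),\qquad\text{and}\qquad t_m\sim\tau_m.\tag{5.1}$$
The next lemma uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 5.2.** Fix $\varepsilon>0$ with $\kappa=\min_{|z|\le\varepsilon}L''(z)>0$, and let $0<t^*\le\varepsilon/(4p)$. Let $u$ be Lipschitz on $[0,t^*]$, positive inside and zero at both ends, with $\int u^2=1$. Draw $t$ from the density $u^2$. Draw the data from $Q_t$, or from $P_t$ provided $mI(t)\le1$ on $(0,t^*]$. Then the average gain of any estimator is at most
$$(1+o(1))\frac{16}{\kappa np}(\|u'\|_2+C)^2$$
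as $n\to\infty$, uniformly in $m$, $t^*$, $u$ and the estimator.

**Proof.** Projecting $\delta$ onto $[-pt^*,0]$ cannot increase its loss, so assume that it lies there. On the event $|\delta_0|\le\varepsilon/2$, both $Z$ and $\delta-\theta$ lie in $[-\varepsilon,\varepsilon]$. Hence
$$L(Z)-L(\delta-\theta)\le-L'(Z)(\delta-\delta_0)-\frac\kappa2(\delta-\delta_0)^2.$$
Off this event, $|Z|\ge\varepsilon/4$, and $E\{L(Z);|Z|\ge\varepsilon/4\}=O(n^{-3})$ by Lemma 2.1. Conditioning on the data and maximizing the quadratic gives
$$R_0-EL(\delta-\theta)\le\frac1{2\kappa}\big\|E\{L'(Z)\mid X,S\}\big\|_2^2+O(n^{-3}).\tag{5.2}$$

The derivative in $t$ of the log joint density of $(t,X,S)$ is $2u'/u+s_X-n\Lambda/2$. Here $s_X$ is the score of $X$, and $\|s_X\|_2\le1$. The joint density vanishes at both ends of $[0,t^*]$, so this derivative has conditional mean zero given $(X,S)$. Therefore
$$\|E(n\Lambda/2\mid X,S)\|_2\le2\|u'\|_2+1.$$
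Lemma 2.1(2) now gives
$$\|E\{L'(Z)\mid X,S\}\|_2\le\frac8n(\|u'\|_2+C).$$
Substitute this in (5.2) and divide by $R_0\sim2p/n$. ∎

**Theorem 5.3.** Assume (A1) and (A2), fix $p$ and $M$, and let $n,m\to\infty$. Then (1.1) and (1.2) hold.

**Proof.** Theorem 4.4, with $\varepsilon\downarrow0$ and $\omega\uparrow\pi/2$, shows that the stated gains are attainable. For the converse, consider a sequence of estimators $\delta$ with nonnegative gain everywhere. Let $G$ denote the infimum of the gain of $\delta$ on $\Theta_M$.

*Case $\ell_{n,m}\to\infty$.* Fix $K>0$. Before normalization, let $u(t)=\sin\{\pi t/(2t_m)\}$ on $[0,t_m]$, and let $u$ then decrease linearly to zero at $t^*=(K+1)t_m$. We have
$$\frac{\|u'\|_2^2}{\int_0^{t_m}u^2}=\frac{\pi^2/4+2/K}{t_m^2}.$$
After normalization, $\|u'\|_2\to\infty$. By (5.1), the average gain in the family $P_t$ is at least $G\int_0^{t_m}u^2$. Lemmas 5.1 and 5.2 yield
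$$G\le(1+o(1))\,\frac2\kappa\cdot\frac{\pi^2+8/K}{\ell_{n,m}^2}.$$
Let $K\to\infty$ and $\varepsilon\downarrow0$, so that $\kappa\to2$. This proves (1.2).

*Case $\ell_{n,m}\to\ell<\infty$.* Pass to a subsequence on which $G$ tends to its upper limit $G_\infty$. For fixed $d\ge0$ put $t=d\sigma/p$, so that $\theta=-d\sigma$. Use the law $P_t$ if $0<d<\ell$, and $Q_t$ otherwise.

The average risk is always at most $R_0$. By (5.1), it is eventually at most $(1-G)R_0$ if $d=0$ or $d<\ell$.

Take $(\mu,\Sigma)=(0,I)$ as the reference law. The likelihood ratio of $X$ equals one in the family $Q_t$. In the family $P_t$ it tends to one in probability, because the $L^2$ distance between the square roots of the densities is at most $\frac12\int_0^t\sqrt{mI(z)}\,dz\to0$.

Put $Y_n=(np-\operatorname{tr}S)/\sqrt{2np}$. The log likelihood ratio of $S$ is
$$\frac{npt}2-\frac{e^t-1}2\operatorname{tr}S=dY_n-\frac{d^2}2+o_P(1).$$

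Let $\hat d_n=-\delta/\sigma$. We have $L(\sigma z)/R_0\to z^2$ locally uniformly. Together with convexity and the risk bound at $d=0$, this shows that $\hat d_n$ is tight under the reference law. Along a further subsequence, $(\hat d_n,Y_n)$ converges in law to some $(\hat d,Y)$ with $Y\sim N(0,1)$. Fatou's lemma gives
$$E\{e^{dY-d^2/2}(\hat d-d)^2\}\le\begin{cases}1-G_\infty,&d=0\text{ or }0<d<\ell,\\1,&d\ge0.\end{cases}$$
A second application of Fatou's lemma extends the first bound to $d=\ell$. By Jensen's inequality, the estimator $E(\hat d\mid Y)$ satisfies the same risk bounds in the model $N(d,1)$. Hence $G_\infty\le\gamma(\ell)$, which proves (1.1). ∎

**Remark 5.1.** When $\ell=0$, the converse uses the gain $G$ only at the point $(0,I)$. Suppose, then, that $\ln m/(\sqrt n\ln n)\to\infty$. The largest limiting gain that a dominating estimator can have at this single point is attainable uniformly over all of $\Theta_M$, and it is at least $1/2$.

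**Remark 5.2.** As $n,m\to\infty$, Theorem 5.3 shows that $G_{n,m}$ stays bounded away from zero if and only if $\ln m/(\sqrt n\ln n)$ does. It also shows that $nG_{n,m}\to\infty$ in every case.

The next theorem shows that this last property fails for the classical estimators.

**Theorem 5.4.** Assume (A1) and (A2), and fix $p$ and $M$. There is a constant $C$ such that the following holds for all large $n$ and all $m\ge1$. If an estimator depends only on $(XX',S)$ and has nonnegative gain everywhere, then the infimum of its gain on $\Theta_M$ is at most $C/n$.

**Proof.** Call this infimum $G$. The risk is unchanged when $\mu$ is replaced by $\mu O$ with $O$ orthogonal. Every real symmetric matrix is orthogonally similar to one with constant diagonal. Applying this to $\mu'\Sigma^{-1}\mu$ shows that the gain is at least $G$ whenever
$$\operatorname{tr}(\mu'\Sigma^{-1}\mu)\le mM^2.\tag{5.3}$$

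Fix $t^*$ and $u$ as in Lemma 5.2, with $p(e^{t^*}-1)\le M^2/2$. Under the prior defining $Q_t$, the left side of (5.3) has mean $mp(e^t-1)$. By Markov's inequality, (5.3) holds with probability at least $1/2$. The average gain is thus at least $G/2$, while Lemma 5.2 bounds it by $C/n$. ∎

**Example 5.1.** Consider $m$ normal populations with common covariance and two observations from each. Then $n=m$, and $X_j$ is $\sqrt2$ times the $j$th sample mean. Under squared error or any fixed linex loss, the best guaranteed gain on $\Theta_M$ is asymptotic to
$$\frac{8\pi^2}{pM^4m}\Big(\frac{\ln m}{\ln\ln m}\Big)^2.$$
Every dominating estimator of the form $\ln|S|+\zeta(|S+XX'|/|S|)$, the class used by Mondal and Patra, guarantees only $O(1/m)$.

## 6. Conclusion

For fixed $p$ and $M$, and losses satisfying (A1) and (A2), we have determined asymptotically how much the BAEE of entropy can be improved over all means bounded by $M$ without being worsened anywhere. To first order, the answer does not depend on the loss. Estimators based on $(XX',S)$ guarantee only $O(1/n)$, while estimators that use the empirical distribution of the columns do better by an unbounded factor. A gain bounded away from zero requires $\ln m$ to be at least of order $\sqrt n\ln n$, and this order suffices.

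The results are asymptotic and involve iterated logarithms, so they should not be read as numerical approximations for moderate $m$. We have not treated growing $p$ or efficient computation of $U$.
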